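\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Csh}{\cC_{\rm sh}}
\newcommand{\Cfree}{\cC_{\rm free}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\begin{center}
{\Large\bf State-Dependent Gaussian Interference Networks on Trees: Capacity to Within a Constant Gap, and When Sharing the States Matters\par}
\end{center}
\begin{center}
Claude\\
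Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the real Gaussian interference channel (IC) with $K$ users, in which every receiver is corrupted by an additive state and every transmitter knows the state of its own receiver. We call the network \emph{separated} if no transmitter is joined to its own receiver by a path of cross links, and \emph{factorized} if its nonzero cross gains have the form $h_{jk}=\alpha_j\beta_k$. Both properties hold, whatever the gains, when the users interfere along a tree or a one-sided ring. For separated factorized networks we determine the capacity region to within $K(7+2.5\log_2K)$ bits per user. The approximating region is an explicit polytope that does not depend on the states. The states may have any joint distribution, and causal knowledge suffices. To our knowledge, the result for trees is new even without states. Separation is also necessary. Every other topology supports factorized networks in which independent Gaussian states, each known noncausally to its own transmitter only, cost a positive multiple of $\log P$ along a sequence of powers $P\to\infty$. The rate vectors lost in these examples become achievable if the states are shared or are identical. Among factorized networks, the states, their sharing and their correlation thus have a bounded effect exactly on the separated topologies.
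\end{abstract}

\section{Introduction}

An additive state costs a Gaussian link nothing if the transmitter knows it in advance \cite{GP,Costa}, and only a fraction of a bit if the transmitter learns it causally \cite{ESZ}. In an interference channel (IC) the matter is less clear. A transmitter that adapts its signal to a state also changes the interference seen by the other receivers, and may destroy the structure on which they rely to remove it.

Work on the state-dependent Gaussian IC has concentrated on two users. In \cite{ZJC}, rate splitting was combined with Gel'fand-Pinsker binning for a common state. In \cite{DLS}, conditions were found under which a common, differently scaled state can be fully canceled. In \cite{GB}, the lattice strategies of \cite{PZEK} were applied to two strong independent states, with a constant-gap sum rate in the symmetric case. Our starting point is the paper of Sun, Duan, Liang and Shamai \cite{SDLS}, in which two correlated states are known to both transmitters. They asked when the capacity of the channel without states can be reached, and what part the correlation plays. Using cooperative dirty paper coding, they obtained sufficient conditions in three interference regimes.

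For more users, even the channel without states is understood only in special cases. The constant-gap result of \cite{ETW} for two users was extended to the many-to-one and one-to-many channels in \cite{BPT}, to the one-sided ring with weak interference in \cite{ZY}, and to some partially connected three-user channels in \cite{KCV}. In \cite{OEN}, the sum capacity of the fully connected symmetric channel was approximated outside an outage set of gains. In \cite{EO,WSV}, the degrees of freedom were shown to depend on arithmetic properties of the gains. We know of no constant-gap description of the capacity region for general trees, or even for Wyner's linear network \cite{Wyner} with arbitrary gains and non-cooperating receivers.

In this paper we take the two questions of \cite{SDLS} to networks of any size, and ask for answers that hold uniformly in the channel parameters: (1) on which topologies can the states be canceled at a bounded cost, and what is the capacity region there; and (2) on which topologies do the correlation of the states and the sharing of state information have more than a bounded effect?

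Our results are as follows. They concern networks with factorized cross gains, which is no restriction when the cross links form no cycle. For a separated network, Theorem~\ref{thm:main} gives the capacity region to within $O(K\log K)$ bits per user, for arbitrary states, each known only causally and only to its own transmitter. This covers all gains on all trees and one-sided rings, and in particular the channel of \cite{SDLS}. No receiver decodes interference in our scheme. Instead, each transmitter solves a system of approximate congruences, which delivers its message and hides its signal from the other receivers. For a topology that is not separated, Theorem~\ref{thm:loss} gives gains under which independent, locally known states reduce the degrees of freedom, at a rate vector that shared or identical states leave achievable. Hence one graph condition answers both questions for factorized networks (Corollary~\ref{cor:dich}).

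Several ingredients come from earlier work. Separation is the absence of internal conflicts in topological interference management \cite{Jafar}, where it decides whether half a degree of freedom per user is feasible without channel knowledge at the transmitters. Dithered modulo-lattice precoding is from \cite{ESZ}, parallel modulo operations at one receiver appear in \cite{Wang}, and alignment by signal levels is from \cite{BPT}. Our congruences are solved through the smoothing, or flatness, of a lattice \cite{MR,LLBS}. The negative result uses digit constellations as in \cite{EO,WSV} and the entropic sumset calculus of \cite{Madiman,Tao}.

\section{Channel Model}\label{sec:model}

There are $K\geqslant2$ users. Transmitter $k$ sends a uniformly distributed message $W_k$ to receiver $k$, and the messages are independent. In one channel use,
\begin{equation}\label{eq:model}
Y_j=\sum_{k=1}^K h_{jk}X_k+S_j+N_j,\qquad j=1,\dots,K,
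\end{equation}
where the gains are real, $h_{jj}\neq0$, and the noises are i.i.d.\ $\cN(0,1)$. Every length-$n$ codeword of transmitter $k$ satisfies $\|x_k^n\|^2\leqslant nP_k$, where $P_k>0$. The state sequences $S_1^n,\dots,S_K^n$ are independent of the messages and noises, and are unknown to the receivers. Their joint distribution is otherwise arbitrary. Achievability refers to vanishing average error probability, and logarithms are to base 2.

We consider the following capacity regions.
\begin{itemize}
\item $\cC_M$ is the region with \emph{local} knowledge and window $M\in\{1,2,\dots,\infty\}$. At time $i$, transmitter $k$ knows $S_k$ up to time $i+M-1$, and no other state. Thus $M=1$ is causal and $M=\infty$ is noncausal.
\item $\Csh$ is the region with \emph{shared} knowledge. Every transmitter knows all states noncausally, as in \cite{SDLS}.
\item $\Cfree$ is the region without states.
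\end{itemize}
They satisfy
\begin{equation}\label{eq:chain}
\cC_1\subseteq\cC_M\subseteq\cC_\infty\subseteq\Csh\subseteq\Cfree .
\end{equation}
For the last inclusion, fix a realization of the states whose error probability is at most the average, and let the receivers add it to their outputs. For two regions, $\gap(\cC,\cC')$ is the infimum of all $\Delta\geqslant0$ such that $((R_j-\Delta)^+)_j\in\cC'$ for every $R\in\cC$.

The \emph{cross graph} $\Gamma$ is the undirected bipartite graph on the $2K$ terminals that joins transmitter $k$ to receiver $j$ when $k\neq j$ and $h_{jk}\neq0$. Direct links are not edges of $\Gamma$. We write $\cI_j$ for the set of neighbors of receiver $j$, and $d_j=|\cI_j|$.
\begin{itemize}
\item The network, or the graph $\Gamma$, is \emph{separated} if transmitter $j$ and receiver $j$ lie in different components of $\Gamma$ for every $j$.
\item The network is \emph{factorized} if there are nonzero reals $\alpha_j,\beta_k$ such that $h_{jk}=\alpha_j\beta_k$ on every edge of $\Gamma$.
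\end{itemize}
Neither property restricts the direct gains or the powers. The \emph{user graph} has the $K$ users as vertices, and joins $j\neq k$ when $h_{jk}\neq0$ or $h_{kj}\neq0$.

\begin{lemma}\label{lem:graph}
If $\Gamma$ is a forest, the network is factorized. If the user graph is bipartite, the network is separated. If the user graph is a forest, the network has both properties.
\end{lemma}
\begin{proof}
In a forest, the factors can be chosen one at a time, starting from a root of each tree. A path in $\Gamma$ from transmitter $j$ to receiver $j$ projects to a closed walk of odd length in the user graph, which gives the second claim. A cycle in $\Gamma$ projects to a closed walk that never backtracks. Hence $\Gamma$ is a forest whenever the user graph is, and the third claim follows from the first two.
\end{proof}

\section{Separated Networks}\label{sec:sep}

We first treat a general separated factorized network. We then specialize to topologies on which no condition on the gains is needed.

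\subsection{State-Dependent IC with Factorized Gains}

It is convenient to make all cross gains equal to one. Multiply $X_k$ by $\beta_k$, divide $Y_j$ by $\alpha_j$, and keep the same names for the scaled variables. Then \eqref{eq:model} becomes
\begin{equation}\label{eq:norm}
Y_j=g_jX_j+\sum_{k\in\cI_j}X_k+S_j+N_j,\qquad g_j=\frac{h_{jj}}{\alpha_j\beta_j}.
\end{equation}
The input $X_k$ now has power constraint $4^{\mu_k}$, and $N_j$ has variance $4^{\nu_j}$, where
\[
\mu_k=\log\big(|\beta_k|\sqrt{P_k}\big),\qquad \nu_j=-\log|\alpha_j| .
\]
We also put $\gamma_j=\log|g_j|$.

The \emph{levels} of a component of $\Gamma$ are the distinct values among the $\mu_k$ of its transmitters and the $\nu_j$ of its receivers. A \emph{layer} $\ell$ is a component together with one of its levels, denoted by $t_\ell$. Let
\begin{align*}
\cA_k&=\{\text{layers $\ell$ in the component of transmitter $k$ with } t_\ell<\mu_k\},\\
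\cB_j&=\{\text{layers $\ell$ in the component of receiver $j$ with } t_\ell\geqslant\nu_j\}.
\end{align*}
In a separated network, a component contains at most one terminal of each user. Therefore $\cA_k\cap\cB_k=\emptyset$ and $|\cA_k|,|\cB_k|\leqslant K$.

Define $\cP$ as the set of rate vectors $R$ for which there are nonnegative numbers $r_{j\ell}$, $\ell\in\cB_j$, and $w_{k\ell}$, $\ell\in\cA_k$, such that
\begin{subequations}\label{eq:P}
\begin{align}
R_j&=\sum_{\ell\in\cB_j}r_{j\ell} &&\text{for all } j,\label{eq:P1}\\
r_{j\ell}&\leqslant w_{k\ell} &&\text{for } k\in\cI_j,\ \ell\in\cB_j\cap\cA_k,\label{eq:P2}\\
\sum_{\substack{\ell\in\cA_k\\ t_\ell\geqslant\tau}}w_{k\ell}+\sum_{\substack{\ell\in\cB_k\\ t_\ell-\gamma_k\geqslant\tau}}r_{k\ell}&\leqslant(\mu_k-\tau)^+ &&\text{for all } k \text{ and } \tau\in\R.\label{eq:P3}
\end{align}
\end{subequations}
For each $k$, it suffices to check \eqref{eq:P3} at the at most $2K$ points where its left-hand side jumps. Hence $\cP$ is a polytope, described by a linear program with $O(K^2)$ variables.

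The scheme behind \eqref{eq:P} is as follows. Layer $\ell$ carries a lattice $\Lambda_\ell$ with spacing about $2^{t_\ell}$. Receiver $j$ reads about $r_{j\ell}$ bits by reducing its output modulo $2^{\lfloor r_{j\ell}\rfloor}\Lambda_\ell$. An interferer of amplitude at most $2^{t_\ell}$ is treated as noise in this layer. A stronger one hides by staying close to a known coset of the sublattice $2^{\lfloor w_{k\ell}\rfloor}\Lambda_\ell$. The intended transmitter subtracts the state inside the modulo operation.

Each transmitter must therefore satisfy several approximate congruences with a single input. Condition \eqref{eq:P3} says that those of resolution $2^\tau$ or coarser ask for no more bits than the input has at that resolution. In a separated network these congruences all involve different lattices. The lattices can then be drawn independently, and counting bits turns out to be sufficient.

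\begin{proposition}\label{pps:inner}
Consider a separated factorized network with arbitrary states, and put
\begin{equation}\label{eq:delta}
\delta_j(M)=|\cB_j|\left(\frac12\log\big(8e(d_j+2)\big)+\frac{\log(10K^2)}{M}\right),\qquad M\in\{1,2,\dots,\infty\}.
\end{equation}
If $R\in\cP$, then $\big((R_j-\delta_j(M))^+\big)_j\in\cC_M$.
\end{proposition}
\begin{proof}
See Appendix \ref{apx:inner}.
\end{proof}

In the other direction, the variables in \eqref{eq:P} can be extracted from an arbitrary code. They measure how the entropies of the inputs, and of the aggregate interference, grow as noise is added from one level to the next.

\begin{proposition}\label{pps:outer}
For a factorized network, if $R\in\Cfree$, then $\big((R_j-\frac12)^+\big)_j\in\cP$.
\end{proposition}
\begin{proof}
See Appendix \ref{apx:outer}.
\end{proof}

\begin{theorem}\label{thm:main}
Consider a separated factorized network with any powers, any direct gains and any joint distribution of the states. Let $\cC$ be any of $\cC_M$, $\Csh$ and $\Cfree$. Then
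\[
\gap(\cC,\cP)\leqslant\tfrac12,\qquad \gap(\cP,\cC)\leqslant\max_j\delta_j(M),
\]
where one may take $M=\infty$ for $\Csh$ and $\Cfree$. The two bounds add up to at most $K(7+2.5\log K)$. In particular,
\begin{equation}\label{eq:maingap}
\gap(\Cfree,\cC_1)\leqslant K(7+2.5\log K).
\end{equation}
\end{theorem}
\begin{proof}
Combine Propositions \ref{pps:inner} and \ref{pps:outer} with \eqref{eq:chain}. Since $|\cB_j|\leqslant K$ and $d_j+2\leqslant3K/2$, we have
\[
\delta_j(M)\leqslant K\left(\tfrac12\log(12eK)+\log(10K^2)\right)\leqslant K(6+2.5\log K).\qedhere
\]
\end{proof}

\subsection{State-Dependent IC on Trees and Rings}

\begin{corollary}\label{cor:tree}
Suppose that the user graph is a forest, or that the only interferer of each receiver $j$ is transmitter $j+1 \pmod K$. Then the conclusions of Theorem \ref{thm:main} hold for all gains, powers and states.
\end{corollary}
\begin{proof}
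The first case follows from Lemma \ref{lem:graph}. In the second case $\Gamma$ is a matching, and hence a separated forest.
\end{proof}

Forests include the many-to-one and one-to-many channels, stars with interference in both directions, and Wyner's linear network. The IC and Z-IC of \cite{SDLS} are the case $K=2$, in which $|\cB_j|\leqslant2$ and $d_j\leqslant1$. By \eqref{eq:delta}, their states cost less than 7 bits per user with noncausal local knowledge, and less than 18 bits with causal local knowledge. This holds in every interference regime, for all state powers and correlations.

With noncausal knowledge, the gap depends on the size of the network only through the degrees and the number of levels.

\begin{corollary}\label{cor:homog}
Suppose that the user graph is bipartite, that all nonzero cross gains are equal, that all powers are equal, and that each receiver has at most $d$ interferers. Then, for any $K$, any direct gains and any states,
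\[
\gap(\Cfree,\cC_\infty)\leqslant\tfrac12+\log\big(8e(d+2)\big).
\]
\end{corollary}
\begin{proof}
The network is separated by Lemma \ref{lem:graph}. Take $\alpha_j=1$ and let every $\beta_k$ be the common cross gain. Then each component has at most two levels, and Theorem \ref{thm:main} applies with $|\cB_j|\leqslant2$.
\end{proof}

To illustrate $\cP$, consider the symmetric two-user channel with $s=\frac12\log\mathrm{SNR}$ and $i=\frac12\log\mathrm{INR}$, where $s/2\leqslant i\leqslant s$. Let each receiver read $x$ bits at the noise level and $y$ bits at the interference level. Then \eqref{eq:P3} becomes
\[
y\leqslant s-i,\qquad x+y\leqslant i,\qquad 2x+y\leqslant s .
\]
The largest value of $x+y$ is $\min\{i,\,s-i/2\}$, which is the corresponding part of the W-shaped curve of \cite{ETW}.

\begin{remark}
The constants have not been optimized. For some channels without states, such as those in \cite{ETW,ZY}, much smaller gaps are known.
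\end{remark}

\section{Networks That Are Not Separated}\label{sec:nonsep}

In this section we show that the separation hypothesis cannot be dropped on any topology. A \emph{topology} is a bipartite graph $\Gamma$ between the $K$ transmitters and the $K$ receivers, with no edge between the two terminals of a user. A network is \emph{supported on} $\Gamma$ if its cross graph is a subgraph of $\Gamma$.

\subsection{A State-Dependent IC on a Path of Cross Links}

Suppose that $\Gamma$ is not separated. Among all paths that join the two terminals of some user, choose a shortest one. By minimality, no other user has both terminals on it. We may therefore name $2m+1$ distinct users $0,1,\dots,m,1',\dots,m'$, with $m\geqslant1$, so that the path is
\[
\text{Tx }0,\quad\text{Rx }1',\quad\text{Tx }1,\quad\dots,\quad\text{Rx }m',\quad\text{Tx }m,\quad\text{Rx }0 .
\]
Give the edges of this path gain 1 and all other cross links gain 0. Let $h_{00}=q:=2^{4m}$, and let all other direct gains be 1. Any remaining users are given rate zero. This network is factorized, and its outputs are
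\begin{subequations}\label{eq:path}
\begin{align}
Y_0&=qX_0+X_m+S_0+N_0,\\
Y_i&=X_i+S_i+N_i, &&1\leqslant i\leqslant m,\\
Y_{i'}&=X_{i'}+X_{i-1}+X_i+S_{i'}+N_{i'}, &&1\leqslant i\leqslant m.
\end{align}
\end{subequations}
For a positive integer $J$, let $B=2J\log q=8mJ$, and give every transmitter the power $P=4^B$. The states are jointly Gaussian and i.i.d.\ over time, with marginals $\cN(0,P/64)$. In this section and in Appendix \ref{apx:loss}, $O(1)$ denotes a quantity bounded in terms of $m$ alone.

\begin{proposition}\label{pps:point}
For the channel \eqref{eq:path} and all large $J$, there is a rate vector $R^*$ with
\begin{equation}\label{eq:point}
R^*_i=\frac B2-O(1)\quad(0\leqslant i\leqslant m),\qquad R^*_{i'}=\frac B2-J-O(1)\quad(1\leqslant i\leqslant m)
\end{equation}
that lies in $\Csh$ for every correlation of the states, and lies in $\cC_1$ if the states are identical.
\end{proposition}
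\begin{proof}
First remove the states. Let $X_0,\dots,X_m$ be uniform on
\[
A=\Big\{\sum_{d=0}^{J-1}a_dq^{2d}:\ a_d\in\{0,\dots,q-1\}\Big\},
\]
and let each $X_{i'}$ be uniform on $\{0,\dots,2^{B-1}-1\}$. All amplitudes are at most $\sqrt P/2$. We have $|A|=2^{B/2}$ and $|A+A|\leqslant(2q)^J=2^{B/2+J}$. The map $(x,x')\mapsto qx+x'$ is injective on $A\times A$, because $qx$ occupies the odd base-$q$ digits and $x'$ the even ones.

Let $V_j=Y_j-N_j$, which is an integer. Then $I(X_i;V_i)=B/2$ for $0\leqslant i\leqslant m$, and
\[
I(X_{i'};V_{i'})=H(V_{i'})-H(X_{i-1}+X_i)\geqslant(B-1)-(B/2+J).
\]
Moreover, $I(X_j;Y_j)\geqslant I(X_j;V_j)-H(V_j|Y_j)$, and $H(V_j|Y_j)\leqslant H(\lfloor N_j\rfloor)=O(1)$. Hence i.i.d.\ codebooks, with interference treated as noise, achieve \eqref{eq:point}.

With shared knowledge, transmitter $k$ adds to its codeword the correction $c_k$, where
\[
c_i=-S_i\quad(1\leqslant i\leqslant m),\qquad c_0=-\frac{S_0+c_m}{q},\qquad c_{i'}=-(S_{i'}+c_{i-1}+c_i).
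\]
This removes all states from \eqref{eq:path}. Each correction has standard deviation at most $3\sqrt P/8$. Since $\frac12+\frac38<1$, the power constraints hold with probability tending to one. A transmitter that is about to violate its constraint falls silent. The corrections are causal, and if the states are identical they use only local knowledge.
\end{proof}

At $R^*$, the signals of users $0$ and $m$ together fill the output of receiver $0$. Without the help of transmitter $m$, this is possible only if $X_m$ has nearly the structure of a group. Such a structure is almost unaffected by the factor $q$. Then $X_0+X_m$ also has almost full entropy, which conflicts with the alignment needed at receivers $1',\dots,m'$. The next bound makes this precise.

\begin{proposition}\label{pps:loss}
For the channel \eqref{eq:path} with independent states, let $T=24q$. Every $R\in\cC_\infty$ satisfies
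\begin{equation}\label{eq:lossbound}
\frac{7B}{8}\leqslant\sum_{i=1}^m(B-R_{i'})-\sum_{i=1}^{m-1}R_i+2^{T+1}(B-R_0-R_m)+O(1).
\end{equation}
\end{proposition}
\begin{proof}
See Appendix \ref{apx:loss}.
\end{proof}

\begin{theorem}\label{thm:loss}
Let $\Gamma$ be a topology that is not separated. There are fixed factorized gains supported on $\Gamma$, a constant $c>0$, and arbitrarily large $P$ with the following property. If all powers equal $P$ and the states are jointly Gaussian and i.i.d.\ over time with marginals $\cN(0,P/64)$, then there is a rate vector $R^*$ such that
\begin{enumerate}
\item[(a)] $R^*\in\Csh\subseteq\Cfree$ for every correlation, and $R^*\in\cC_1$ if the states are identical;
\item[(b)] $\big((R^*_j-c\log P)^+\big)_j\notin\cC_\infty$ if the states are independent.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the channel \eqref{eq:path}. Part (a) is Proposition \ref{pps:point}. Suppose that $((R^*_j-\Delta)^+)_j\in\cC_\infty$ with independent states. Substituting \eqref{eq:point} into \eqref{eq:lossbound} gives
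\[
\frac{7B}{8}\leqslant\frac B2+mJ+\big(2m+2^{T+2}\big)\Delta+O(1).
\]
Since $mJ=B/8$, we obtain $(2m+2^{T+2})\Delta\geqslant B/4-O(1)$. As $B=\frac12\log P$, part (b) holds for a small $c>0$ and all large $J$.
\end{proof}

\subsection{Impact of State Sharing and Correlation}

The two theorems together answer the questions in the Introduction for factorized networks.

\begin{corollary}\label{cor:dich}
Fix a topology $\Gamma$. Consider all factorized networks supported on $\Gamma$, with all powers and all jointly Gaussian i.i.d.\ states. If $\Gamma$ is a forest, these are all networks supported on $\Gamma$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\Gamma$ is separated.
\item[(ii)] The cost of locally known states, $\gap(\Cfree,\cC_\infty)$, is bounded.
\item[(iii)] The value of sharing the states, $\gap(\Csh,\cC_\infty)$, is bounded.
\item[(iv)] The effect of correlation under local knowledge is bounded. That is, the gap between the regions $\cC_\infty$ of two state distributions with the same marginals is bounded.
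\end{enumerate}
\end{corollary}
\begin{proof}
Every subgraph of a separated graph is separated, and $\cP$ does not depend on the states. Hence (i) implies (ii)--(iv) by Theorem \ref{thm:main}. If (i) fails, then each of (ii)--(iv) fails by Theorem \ref{thm:loss}.
\end{proof}

Every two-user topology is separated. The cooperation and correlation effects studied in \cite{SDLS} are therefore worth a bounded number of bits. With three users and three cross links, which is the case $m=1$ of \eqref{eq:path}, both already affect the degrees of freedom.

\section{Conclusion}

For separated Gaussian interference networks with factorized cross gains, we described the capacity region by a linear program, to within $O(K\log K)$ bits per user. The description is the same without states and with arbitrary states known causally to their own transmitters. It covers all gains on trees and one-sided rings. On every topology that is not separated, independent locally known states cost degrees of freedom for suitable factorized gains.

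Two cases remain open. The first is a separated cross graph that has cycles and gains that do not factorize. The second is the classification of topologies on which $\Csh$ is within a bounded gap of $\Cfree$. For factorized gains, Theorem \ref{thm:main} shows that separation is sufficient for this, but our negative result concerns local knowledge only.

\appendix
\bigskip
\noindent{\Large\bf Appendix}

\section{Proof of Proposition \ref{pps:inner}}\label{apx:inner}

It suffices to treat finite $M$, because $\cC_\infty$ is closed and contains every $\cC_M$. We work on blocks of $M$ channel uses of \eqref{eq:norm}. For a lattice $\Lambda$, we write $\vol(\Lambda)$ for its covolume and $\Lambda^*$ for its dual.

\begin{lemma}\label{lem:lattice}
For every $V>0$ there is a random lattice $\Lambda\subset\R^M$ with $V/2\leqslant\vol(\Lambda)\leqslant V$ such that, for all measurable $\varphi\geqslant0$,
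\[
\E\sum_{\xi\in\Lambda^*\setminus\{0\}}\varphi(\xi)\leqslant V\int_{\R^M}\varphi .
\]
\end{lemma}
\begin{proof}
For $M\geqslant2$, Siegel's mean value theorem \cite{Siegel} states that a Haar-random lattice $L$ of covolume one satisfies $\E\sum_{\xi\in L\setminus\{0\}}\varphi(\xi)=\int\varphi$. Take $\Lambda^*=V^{-1/M}L$.

For $M=1$, take $\Lambda^*=\omega\Z$ with $\omega$ uniform on $[1/V,2/V]$. The expectation equals
\[
V\int\varphi(\xi)\sum_{i\geqslant1:\ V|\xi|/2\leqslant i\leqslant V|\xi|}\frac1i\;d\xi .
\]
If $a<V|\xi|<a+1$ for an integer $a\geqslant0$, the inner sum has $\lceil a/2\rceil$ terms, each at most $1/(\lfloor a/2\rfloor+1)$. It is thus at most 1 almost everywhere.
\end{proof}

Fix $r_{j\ell}$ and $w_{k\ell}$ satisfying \eqref{eq:P}. For transmitter $k$ and $\ell$ in the disjoint union $\cA_k\cup\cB_k$, put
\[
(a_{k\ell},b_{k\ell})=\begin{cases}(1,\lfloor w_{k\ell}\rfloor),&\ell\in\cA_k,\\ (g_k,\lfloor r_{k\ell}\rfloor),&\ell\in\cB_k.\end{cases}
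\]
The \emph{reference distribution} of transmitter $k$ is that of the independent vectors
\[
X_k\sim\cN\big(0,\tfrac12\,4^{\mu_k}I_M\big),\qquad Z_{k\ell}\sim\cN\big(0,\tfrac12\,4^{t_\ell}I_M\big),\quad\ell\in\cA_k\cup\cB_k .
\]
Let $U_{k\ell}=a_{k\ell}X_k+Z_{k\ell}$. We write $U_k$ and $Z_k$ for the tuples indexed by $\ell$.

\begin{enumerate}
\item \textbf{Choice of the lattices.} Let $\kappa=1/(5K^2)$. For each layer $\ell$, independently draw $\Lambda_\ell$ from Lemma \ref{lem:lattice} with $V_\ell=\kappa\,(\pi4^{t_\ell})^{M/2}$. Put
\[
\Lambda_{k\ell}=2^{b_{k\ell}}\Lambda_\ell,\qquad L_k=\prod_{\ell\in\cA_k\cup\cB_k}\Lambda_{k\ell}.
\]
Under the reference distribution, let $F_k$ be the density of $U_k\bmod L_k$ with respect to the uniform distribution on the torus. Let $\varphi_k(\xi)=\E\, e^{2\pi i\langle\xi,U_k\rangle}$, which is a positive Gaussian function. The Fourier coefficients of $F_k$ are the values of $\varphi_k$ on $L_k^*$. Hence $F_k$ is even, and
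\[
|F_k-1|\leqslant\epsilon_k:=\sum_{\xi\in L_k^*\setminus\{0\}}\varphi_k(\xi).
\]

Group the vectors $\xi$ according to the set $\cT$ of layers in which they are nonzero. The factors of $L_k$ are independent, since $\cA_k\cap\cB_k=\emptyset$. We may thus apply Lemma \ref{lem:lattice} to one factor at a time. The expected contribution of $\cT$ to $\epsilon_k$ is then at most $\prod_{\ell\in\cT}2^{Mb_{k\ell}}V_\ell$ times the integral of $\varphi_k$ over the coordinates in $\cT$, the other coordinates being zero. By Fourier inversion, this integral is the density of $(U_{k\ell})_{\ell\in\cT}$ at the origin, namely
\[
\Big[\prod_{\ell\in\cT}\pi4^{t_\ell}\Big]^{-M/2}\Big[1+\sum_{\ell\in\cT}a_{k\ell}^2\,4^{\mu_k-t_\ell}\Big]^{-M/2}.
\]
Let $\tau=\min_{\ell\in\cT}(t_\ell-\log|a_{k\ell}|)$. The second bracket is at least $4^{(\mu_k-\tau)^+}$, while \eqref{eq:P3} gives $\sum_{\ell\in\cT}b_{k\ell}\leqslant(\mu_k-\tau)^+$. So the expected contribution of $\cT$ is at most $\kappa^{|\cT|}$, and
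\[
\E\sum_{k=1}^K\epsilon_k\leqslant K\big((1+\kappa)^{2K}-1\big)\leqslant K\big(e^{2/(5K)}-1\big)\leqslant e^{2/5}-1<\frac12 .
\]
We fix lattices for which $\epsilon_k<\frac12$ for every $k$.

\item \textbf{Codebook generation.} User $k$ takes a single-user code whose symbols $C_k=(C_{k\ell})_{\ell\in\cB_k}$ lie in the torus $\prod_{\ell\in\cB_k}\R^M/\Lambda_{k\ell}$. One symbol is sent per block. For every block, every $k$ and every $\ell\in\cA_k\cup\cB_k$, draw an independent dither $D_{k\ell}$, uniform on $\R^M/\Lambda_{k\ell}$ and known to all terminals.

\item \textbf{Encoding.} In each block, transmitter $k$ forms the target $\Theta_k=(\Theta_{k\ell})_\ell$, where
\[
\Theta_{k\ell}=\begin{cases}D_{k\ell},&\ell\in\cA_k,\\ (C_{k\ell}+D_{k\ell}-S_k)\bmod\Lambda_{k\ell},&\ell\in\cB_k.\end{cases}
\]
This uses only its own state in the current block. It draws $(X_k,Z_k)$ from the reference distribution conditioned on $U_k\bmod L_k=\Theta_k$, and sends $X_k$.

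Given the messages, states and noises, the targets are uniform and independent over users and blocks. Hence the pairs $(X_k,Z_k)$ are independent over users, i.i.d.\ over blocks, and independent of the messages, states and noises. The distribution of $(X_k,Z_k)$ has density $1/F_k(U_k\bmod L_k)$ with respect to the reference distribution. This density is even and is at most $1/(1-\epsilon_k)<2$. Therefore $X_k$ and $Z_{k\ell}$ have mean zero, and
\begin{equation}\label{eq:moments}
\E\|X_k\|^2<M4^{\mu_k},\qquad\E\|Z_{k\ell}\|^2<M4^{t_\ell}.
\end{equation}
A transmitter that is about to violate its power constraint falls silent. By \eqref{eq:moments} and the law of large numbers, this happens with vanishing probability.

\item \textbf{Decoding.} Fix $j$ and $\ell\in\cB_j$. If $k\in\cI_j$ and $\ell\in\cA_k$, then $\Lambda_{k\ell}\subseteq\Lambda_{j\ell}$ by \eqref{eq:P2}. So $X_k+Z_{k\ell}\equiv D_{k\ell}$ modulo $\Lambda_{j\ell}$. Also $g_jX_j+S_j+Z_{j\ell}\equiv C_{j\ell}+D_{j\ell}$ modulo $\Lambda_{j\ell}$. Receiver $j$ can therefore compute
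\[
Y_j-D_{j\ell}-\sum_{k\in\cI_j:\ \ell\in\cA_k}D_{k\ell}\equiv C_{j\ell}+E_{j\ell}\pmod{\Lambda_{j\ell}},
\]
where
\[
E_{j\ell}=N_j-Z_{j\ell}-\sum_{k\in\cI_j:\ \ell\in\cA_k}Z_{k\ell}+\sum_{k\in\cI_j:\ \ell\notin\cA_k}X_k .
\]
We have $\nu_j\leqslant t_\ell$. Each $k$ in the last sum lies in the component of $\ell$, so that $\mu_k\leqslant t_\ell$. The $d_j+2$ terms of $E_{j\ell}$ are independent with mean zero, and \eqref{eq:moments} gives $\E\|E_{j\ell}\|^2\leqslant M(d_j+2)4^{t_\ell}$.

User $j$ thus sees a memoryless additive-noise channel on its torus, with noise $E_j=(E_{j\ell})_{\ell\in\cB_j}$. Reduction modulo a lattice does not increase differential entropy. With a uniform input, the mutual information per channel use is therefore at least
\begin{align*}
\frac1M\sum_{\ell\in\cB_j}\big(\log\vol(\Lambda_{j\ell})-h(E_{j\ell})\big)
&\geqslant\sum_{\ell\in\cB_j}\Big(\lfloor r_{j\ell}\rfloor+\frac1M\log\frac\kappa2-\frac12\log\big(2e(d_j+2)\big)\Big)\\
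&\geqslant R_j-\delta_j(M).
\end{align*}
\end{enumerate}
By the channel coding theorem, every smaller rate is achieved with vanishing error probability. A user with $R_j\leqslant\delta_j(M)$ sends a fixed codeword. Finally, fix the dithers and the private randomness of the encoders at values for which the error probability is at most its average. This gives deterministic codes and completes the proof.

\section{Proof of Proposition \ref{pps:outer}}\label{apx:outer}

For a random vector $A\in\R^n$ with finite second moment and an independent $Z\sim\cN(0,I_n)$, define
\[
e_A(t)=\frac1nh(A+2^tZ)-\frac12\log(2\pi e),\qquad f_A(t)=e_A(t)-t=\frac1nI(A;A+2^tZ).
\]
Then $e_A$ is nondecreasing, and $f_A$ is nonnegative and nonincreasing.

For independent $V_1,V_2,V_3$, data processing gives $I(V_1;V_1+V_2+V_3)\leqslant I(V_1;V_1+V_2)$. That is,
\begin{equation}\label{eq:submod}
h(V_1+V_2+V_3)+h(V_2)\leqslant h(V_1+V_2)+h(V_2+V_3)
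\end{equation}
whenever these entropies are finite \cite{Madiman}. For independent $A,A'$ and $s\leqslant t$, it follows that
\begin{align}
e_{A+A'}(t)-e_{A+A'}(s)&\leqslant e_A(t)-e_A(s),\label{eq:incr}\\
e_{A+A'}(t)&\leqslant f_A(t)+e_{A'}(t).\label{eq:subadd}
\end{align}
For \eqref{eq:incr}, take $V_1\sim\cN(0,(4^t-4^s)I_n)$, $V_2=A+2^sZ$ and $V_3=A'$. For \eqref{eq:subadd}, take $V_1=A$, $V_2=2^tZ$ and $V_3=A'$.

Consider a length-$n$ code for \eqref{eq:norm} without states. Its inputs $X_k\in\R^n$ are independent. Write $e_k=e_{X_k}$ and $f_k=f_{X_k}$, and let $\tilde e_j$ be the function $e_A$ for $A=\sum_{k\in\cI_j}X_k$. The power constraint gives $f_k(\mu_k)\leqslant\frac12$.

Let $\tilde R_j=\frac1nI(X_j;Y_j)=\frac1nh(Y_j)-\frac1nh(Y_j|X_j)$. In $h(Y_j)$, raise the noise level from $\nu_j$ to $s$, and then apply \eqref{eq:subadd}. Since $f_{g_jX_j}(s)=f_j(s-\gamma_j)$, we obtain
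\begin{equation}\label{eq:cut}
\tilde R_j\leqslant f_j(s-\gamma_j)+\tilde e_j(s)-\tilde e_j(\nu_j)\qquad\text{for all } s\geqslant\nu_j .
\end{equation}

We show that the rates $\rho_j=(\tilde R_j-\frac12)^+$ satisfy \eqref{eq:P}. Let $t_\ell^+$ be the next level above $t_\ell$ in the same component, or $\infty$ if there is none. For $\ell\in\cA_k$ we have $t_\ell^+\leqslant\mu_k$, because $\mu_k$ is a level of that component. Define
\[
\psi_j(s)=\min\{\rho_j,\ \tilde e_j(s)-\tilde e_j(\nu_j)\}\quad(s\geqslant\nu_j),\qquad\psi_j(\infty)=\rho_j,
\]
and set
\[
r_{j\ell}=\psi_j(t_\ell^+)-\psi_j(t_\ell),\qquad w_{k\ell}=e_k(t_\ell^+)-e_k(t_\ell).
\]
These numbers are nonnegative. The lowest level in $\cB_j$ is $\nu_j$, so the sum of the $r_{j\ell}$ telescopes to $\rho_j$. This is \eqref{eq:P1}. For $k\in\cI_j$ and $\ell\in\cB_j\cap\cA_k$, inequality \eqref{eq:incr} gives
\[
r_{j\ell}\leqslant\tilde e_j(t_\ell^+)-\tilde e_j(t_\ell)\leqslant w_{k\ell},
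\]
which is \eqref{eq:P2}.

For \eqref{eq:P3}, fix $k$ and $\tau$, and let $s=\max\{\tau+\gamma_k,\nu_k\}$. By \eqref{eq:cut}, the second sum in \eqref{eq:P3} is at most
\[
\rho_k-\psi_k(s)\leqslant\big(f_k(s-\gamma_k)-\tfrac12\big)^+\leqslant\big(f_k(\tau)-\tfrac12\big)^+ .
\]
If $\tau\geqslant\mu_k$, this is zero and the first sum is empty. If $\tau<\mu_k$, the first sum is at most
\[
e_k(\mu_k)-e_k(\tau)=\mu_k-\tau+f_k(\mu_k)-f_k(\tau).
\]
The two sums then add up to at most
\[
\mu_k-\tau+f_k(\mu_k)-\min\big\{f_k(\tau),\tfrac12\big\}\leqslant\mu_k-\tau .
\]
Hence $(\rho_j)_j\in\cP$.

For a sequence of reliable codes of rates $R$, Fano's inequality gives $R_j\leqslant\tilde R_j+o(1)$. The set $\cP$ is closed, and it is preserved when rates are decreased within the nonnegative orthant. The proposition follows.

\section{Proof of Proposition \ref{pps:loss}}\label{apx:loss}

We use two standard inequalities for random vectors in $\Z^n$ with finite entropy \cite{Madiman,Tao}:
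\begin{align}
H(V_1+V_2+V_3)+H(V_2)&\leqslant H(V_1+V_2)+H(V_2+V_3),\label{eq:S1}\\
H(V_1-V_2)+H(V_3)&\leqslant H(V_1+V_3)+H(V_2+V_3).\label{eq:S2}
\end{align}
The first holds for independent vectors and is proved like \eqref{eq:submod}. The second only needs $V_3$ to be independent of the pair $(V_1,V_2)$. Indeed, the pairs $(V_1+V_3,V_2+V_3)$ and $(V_1,V_2)$ each determine $V_1-V_2$, and together they determine $(V_1,V_2,V_3)$. So \eqref{eq:S2} follows from the submodularity of entropy.

\begin{lemma}\label{lem:sumset}
Let $u,v,x$ be random vectors in $\Z^n$ with finite entropy, with $x$ independent of $(u,v)$. Let $q\geqslant1$ and $T\geqslant3q$ be integers, and put $\theta=H(qu+x)-H(x)$. Then
\[
H(u-v)\leqslant H(v+x)+2^{T+1}\theta+\frac{3q}{T}H(x).
\]
\end{lemma}
\begin{proof}
Let $G_t$ be a sum of $2^t$ independent copies of $u$, independent of $x$. Repeated use of \eqref{eq:S1} gives
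\[
H(G_t)=H(qG_t)\leqslant H(x+qG_t)\leqslant H(x)+2^t\theta .
\]
The increments $H(G_{t+1})-H(G_t)$, $0\leqslant t<T$, add up to at most $H(G_T)$. So for some $t<T$,
\[
\sigma:=H(G_{t+1})-H(G_t)\leqslant\frac{H(x)+2^T\theta}{T}.
\]
Let $G,G',G''$ be independent copies of this $G_t$, independent of $x$. Then $H(G+G')=H(G)+\sigma$, and \eqref{eq:S2} gives $H(G''-G)\leqslant H(G)+2\sigma$.

For an integer $a\geqslant0$, apply \eqref{eq:S2} to $(aG+G',-G,G'')$ and then \eqref{eq:S1} to $(aG,G',G'')$:
\[
H\big((a+1)G+G'\big)\leqslant H(aG+G'+G'')+2\sigma\leqslant H(aG+G')+3\sigma .
\]
By induction, $H(qG+G')\leqslant H(G)+3q\sigma$. Adding an independent vector does not decrease entropy. Hence, by \eqref{eq:S1} applied to $(x,qG,G')$,
\begin{align*}
H(x+u)&\leqslant H(x+qG+G')\leqslant H(x+qG)+H(qG+G')-H(G)\\
&\leqslant H(x)+2^T\theta+3q\sigma\leqslant H(x)+2^{T+1}\theta+\frac{3q}{T}H(x).
\end{align*}
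Finally, \eqref{eq:S2} gives $H(u-v)\leqslant H(v+x)+H(u+x)-H(x)$.
\end{proof}

Consider a reliable code of large length $n$ for \eqref{eq:path}, with local noncausal knowledge. All variables below are length-$n$ sequences, and $\bar H=H/n$. Since the states are independent, the triples $(W_k,S_k,X_k)$ are independent over $k$. Rounding componentwise, put
\[
x_k=\lfloor X_k\rfloor,\qquad s=\lfloor S_0/q\rfloor,\qquad u=x_0+s .
\]
We need three elementary estimates.
\begin{itemize}
\item An integer vector whose second moment per coordinate is $O(1)\cdot P$ has $\bar H\leqslant B+O(1)$.
\item We have $\bar H(s)\geqslant\frac1nh(S_0/q)=B-O(1)$.
\item Suppose that $Y=V+E+N$, where $V$ is an integer vector, the coordinates of $E$ are $O(1)$, and the standard Gaussian $N$ is independent of $(W,V,E)$. Then
\[
I(W;Y)\leqslant I(W;V)+h(E+N)-h(N)\leqslant I(W;V)+n\,O(1).
\]
\end{itemize}

Apply Fano's inequality and the third estimate at each receiver. At receiver $0$, take $W=W_0$ and $V=qu+x_m$. At any other receiver $k$, use $I(W_k;Y_k)\leqslant I(W_k;Y_k|S_k)\leqslant I(X_k;Y_k-S_k)$, and take $W=X_k$, with $V=x_i$ for $k=i$ and $V=x_{i'}+x_{i-1}+x_i$ for $k=i'$. Together with the first estimate, this gives, for $1\leqslant i\leqslant m$,
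\begin{align}
R_0&\leqslant B-\bar H(qu+x_m\mid W_0)+O(1),\label{eq:F0}\\
R_i&\leqslant\bar H(x_i)+O(1),\label{eq:F1}\\
R_{i'}&\leqslant B-\bar H(x_{i-1}+x_i)+O(1).\label{eq:F2}
\end{align}

Now condition on $W_0=w$, apply Lemma \ref{lem:sumset} with $v=x_0$, $x=x_m$ and $T=24q$, and average over $w$. Both $u-v=s$ and $x_m$ are independent of $W_0$, and $\bar H(x_0+x_m|W_0)\leqslant\bar H(x_0+x_m)$. By \eqref{eq:F0} and \eqref{eq:F1}, the average of $\theta/n$ is at most $B-R_0-R_m+O(1)$. Therefore
\begin{equation}\label{eq:last}
B\leqslant\bar H(x_0+x_m)+2^{T+1}(B-R_0-R_m)+\frac B8+O(1).
\end{equation}
On the other hand, applying \eqref{eq:S1} along the path, and then \eqref{eq:F1} and \eqref{eq:F2}, gives
\begin{align*}
\bar H(x_0+x_m)&\leqslant\bar H(x_0+x_1+\dots+x_m)\leqslant\sum_{i=1}^m\bar H(x_{i-1}+x_i)-\sum_{i=1}^{m-1}\bar H(x_i)\\
&\leqslant\sum_{i=1}^m(B-R_{i'})-\sum_{i=1}^{m-1}R_i+O(1).
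\end{align*}
Substituting this into \eqref{eq:last} proves \eqref{eq:lossbound}.

\end{document}
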